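\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Ac{\mathcal{A}}
\def\Bc{\mathcal{B}}
\def\Ec{\mathcal{E}}
\def\Hc{\mathcal{H}}
\def\Kc{\mathcal{K}}
\def\Mc{\mathcal{M}}
\def\Pc{\mathcal{P}}
\def\Rc{\mathcal{R}}
\def\Xc{\mathcal{X}}
\def\eps{\varepsilon}
\def\dw{\partial_\omega}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Vanishing Entropy Regularization under Time-Inconsistency:\\ Small Divisors and Arbitrarily Slow Convergence}
\author{Claude}
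\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Yu, Zhang and Zhou obtain equilibria of time-inconsistent drift control problems as subsequential limits of entropy-regularized equilibria. We show that this convergence admits no general rate, even for data that are trigonometric polynomials in the state. Take any non-exponential discount function with decreasing impatience that satisfies mild smoothness and integrability conditions. We study a Brownian motion on $\R^d$ steered along a small fixed vector $\omega$, with a reward that is affine in the action and has a small, smooth, periodic dependence on the state. The regularized equilibrium is unique at every temperature $\lambda\le1$. If the coordinates of $\omega$ are rationally independent, it converges to a classical equilibrium, and we determine the exact order of the $L^2$ error in terms of the small divisors $\omega\cdot k$, $k\in\Z^d$. For one fixed trigonometric polynomial reward, the uniform distance from the regularized value to the set of equilibrium values is of order $\lambda$ for almost every $\omega$. For suitable $\omega$, it exceeds any prescribed rate: along a sequence of temperatures if $d\ge2$, and at all small temperatures if $d\geq 3$. Equilibria are taken among feedback policies, with bounded entropy if $\lambda>0$, and periodic if the discount function and its first two derivatives do not decay exponentially.
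\end{abstract}

\section{Introduction}

An agent who discounts non-exponentially disagrees with her future selves about the best policy. Following \cite{Strotz}, one looks for an equilibrium among these selves. In continuous time this leads to the equilibrium HJB (EHJB) system \cite{Yong,Bjork}, whose optimal action may depend discontinuously on the solution.

Entropy regularization, introduced in continuous-time reinforcement learning by \cite{WZZ}, replaces that action by a Gibbs distribution with temperature $\lambda$. For time-consistent problems the resulting bias is well understood. The rate $\lambda\ln(1/\lambda)$ is obtained in \cite{TZZ} for temperature control, and the reason is general. If the coefficients are Lipschitz on an interval of actions, the two Hamiltonians differ by $O(\lambda\ln(1/\lambda))$, and the comparison principle carries this bound over to the value functions.

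Under time-inconsistency, the limit $\lambda\to0$ has become a way to prove that equilibria exist. The method originates in \cite{BHWZ} for Markov decision processes. It was developed for diffusions by Wang, Yu, Zhang and Zhou \cite{WYZZ}; see also \cite{BWYZ,CW}. It is shown in \cite{WYZZ} that the exploratory equilibrium HJB (EEHJB) system has classical solutions, and that a subsequence converges to a strong solution of the EHJB system. This is also offered there as a justification for learning with a small temperature. The proof uses compactness, so it does not say how small the temperature must be.

One may hope for a rate under better hypotheses, such as analytic data, a unique regularized equilibrium and a classical limit. We construct problems that have all of these properties and converge arbitrarily slowly. A representative one is
\begin{equation}\label{eq:intro}
dX_t=a_t\,\omega\,dt+\sqrt2\,dW_t,\quad a_t\in[-1,1],\qquad
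r(t,x,a)=\frac{e^{-t}-e^{-2t}}{24}\Big(a-\beta\sum_{j=1}^d\cos x_j\Big),
\end{equation}
with the entropy discounted by $\delta(t)=\frac12(e^{-t}+e^{-2t})$. Here $\omega\in\R^d$ and $\beta>0$ are small, and $\beta$ avoids a countable set. Our results cover a class of small, smooth, periodic data containing \eqref{eq:intro}, and every discount function in Assumption \ref{ass:delta}. They concern feedback equilibria. For discount functions without exponential decay, such as $(1+t)^{-2}$, the feedbacks are taken periodic. There are three contributions.

Firstly, the regularized equilibrium exists and is unique among feedbacks of bounded entropy, for every $\lambda\in(0,1]$ (Theorem \ref{thm:unique}). The smallness required of the data does not depend on $\lambda$. The factor $1/\lambda$ in the Gibbs response is harmless because, to leading order, it multiplies a skew-symmetric operator. Slow convergence therefore cannot be avoided by choosing the regularized equilibria well.

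Secondly, when $\omega$ has rationally independent coordinates, we prove convergence to a classical equilibrium and find the order of the error (Theorem \ref{thm:order}). If the limiting policy has density proportional to $e^{ah(x)}$, the $L^2$ error of the value over one period is comparable to
\begin{equation}\label{eq:introorder}
\bigg(\sum_{k\in\Z^d\setminus\{0\}}\Big(\frac{\lambda|\hat h_k|}{\lambda|k|^4+|\omega\cdot k|}\Big)^2\bigg)^{1/2}.
\end{equation}
Up to a constant, this also bounds from below the uniform distance $\Ec(\lambda)$ between the regularized value and the whole set of equilibrium values. Informally, the current self is willing to randomize only if her value $J$ is nearly constant along $\omega$, while the policy of later selves enters $J$ through an operator that gains four derivatives. Hence $J$ behaves like the solution of $\omega\cdot D_xJ-\lambda(1-\Delta)^2J=\lambda h$, which is a small divisor problem.

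Thirdly, we draw the arithmetic consequences (Theorem \ref{thm:trig}). In \eqref{eq:intro}, only $\omega$ needs to vary to produce all of the following.
\begin{itemize}
\item For almost every $\omega$, $\Ec(\lambda)$ is of order $\lambda$.
\item If $d\ge3$ and $\varphi(\lambda)\to0$ is any rate, then $\Ec(\lambda)/\varphi(\lambda)\to\infty$ for a dense set of $\omega$. In particular, passing to a subsequence does not help.
\item If $d=2$, any given rate is still violated along a sequence for a residual set of $\omega$, and the exponent $\liminf\ln\Ec(\lambda)/\ln\lambda$ takes every value in $[0,1]$. However, for rationally independent coordinates, some sequence of temperatures always achieves $O(\lambda\ln(1/\lambda))$.
\end{itemize}
With finite smoothness, slow convergence is not confined to exceptional directions. For integers $\nu\ge4$ and $d>\nu+1$, every small $\omega$ with rationally independent coordinates admits $C^\nu$ data whose error is at least of order $\lambda^{(\nu+4)/(d+3)}$, up to a logarithmic factor (Theorem \ref{thm:finite}).

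To our knowledge, these are the first such lower bounds for the limit in \cite{WYZZ}. The closest quantitative work is \cite{Wu}, which shows on a finite horizon that regularized equilibria can amplify model errors exponentially in $1/\lambda$. Its examples also use ties between actions, but it perturbs the model, whereas our model is fixed. Policy iteration at a fixed temperature is studied in \cite{HYZ}. For time discretization, first-order rates are proved in \cite{Desmettre} near a smooth equilibrium, and in \cite{DWZ} for the incentive to deviate in Markov chain models. In our examples that incentive is $O(\lambda)$, however slowly $\Ec(\lambda)$ decays (Remark \ref{rem:defect}).

Small divisors are a known cause of slow convergence in homogenization \cite{Prange,Aleksanyan} and for ergodic averages \cite{KLM}. Our arithmetic arguments belong to that tradition, and the one for $d\ge3$ adapts Khintchine's construction of singular linear forms \cite{Khintchine}. The uniqueness proof is in the spirit of the monotonicity method of \cite{LL}. What is new is the reduction of the nonlinear equilibrium problem to \eqref{eq:introorder}, uniformly for small temperatures.

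Section \ref{sec:model} describes the model. Section \ref{sec:reg} constructs the regularized equilibrium and proves its uniqueness. Section \ref{sec:rate} studies the limit $\lambda\to0$.

\subsection{Notations}
Periodic means $2\pi\Z^d$-periodic. For a real periodic function $f=\sum_k\hat f_ke^{ik\cdot x}$, put $\av f:=\hat f_0$ and
\[
\|f\|_{p,\nu}:=\Big(\sum_{k\in\Z^d}(1+|k|)^{p\nu}|\hat f_k|^p\Big)^{1/p},\qquad p\in\{1,2\},\ \nu\in\R.
\]
Thus $\|f\|_2:=\|f\|_{2,0}$ is the normalized $L^2$ norm over one period, and $\|f\|_\infty\le\|f\|_{1,0}$. Let $\Ac^\nu:=\{f:\|f\|_{1,\nu}<\infty\}$. For an integer $\nu\geq0$ this is a Banach algebra contained in $C^\nu$. We abbreviate $\Ac:=\Ac^4$.

We write $\dw:=\omega\cdot D_x$, and call $\omega$ \emph{nonresonant} if $\omega\cdot k\ne0$ for all $k\in\Z^d\setminus\{0\}$. The heat semigroup is $P_s:=e^{s\Delta}$. The constant $A_0$ depends only on $d$ and the discount function. The constants $c,C>0$ may depend on all the data, but not on $\lambda$ or $k$. All three may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

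\section{Model Setup}\label{sec:model}

\begin{Assumption}\label{ass:delta}
The function $\delta:[0,\infty)\to(0,\infty)$ is $C^2$, is not an exponential, and satisfies
\[
\delta(0)=1,\qquad \delta(t+s)\ge\delta(t)\delta(s)\quad\text{for all }t,s\ge0.
\]
For some $\rho\ge0$, fixed from now on, $e^{\rho t}(\delta+|\delta'|+|\delta''|)(t)$ is dominated by a bounded, nonincreasing, integrable function.
\end{Assumption}

The inequality is the usual condition of decreasing impatience \cite{HN}. Nontrivial finite mixtures of decaying exponentials satisfy the assumption with $\rho>0$. The hyperbolic functions $(1+t)^{-\gamma}$, $\gamma>1$, satisfy it with $\rho=0$. Define
\[
\eta(t):=\int_0^\infty e^{-s}\big[\delta(t+s)-\delta(t)\delta(s)\big]ds.
\]
This function inherits the decay condition from $\delta$, and
\begin{equation}\label{eq:eta}
\eta\ge0,\qquad\eta(0)=0,\qquad\eta'(0)=\int_0^\infty e^{-s}\big[\delta'(s)-\delta'(0)\delta(s)\big]ds>0.
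\end{equation}
Indeed, the last bracket is the derivative at $t=0$ of a nonnegative function that vanishes there. It is identically zero only if $\delta$ is an exponential.

The action space is $U=[-1,1]$. Let $\Hc(\varpi)=-\int_U\varpi\ln\varpi\,da$ be the entropy of $\varpi\in\Pc(U)$, with $\Hc=-\infty$ if there is no density. For $z\in\R$, put
\[
\Lambda(z):=\ln\int_{-1}^1e^{az}da,\qquad\Gamma(z)(da):=e^{az-\Lambda(z)}da,\qquad H(z):=\Lambda(z)-z\Lambda'(z).
\]
The Gibbs measure $\Gamma(z)$ has mean $\Lambda'(z)=\coth z-1/z$ and entropy $H(z)$. It is the unique maximizer of $z\int a\,\varpi(da)+\Hc(\varpi)$, and the maximum is $\Lambda(z)$. Since $|\Lambda'|<1$ and $0<\Lambda''(z)\le\min(1,z^{-2})$, the functions $\Lambda,\Lambda',H$ are $1$-Lipschitz.

\begin{Assumption}\label{ass:data}
The vector $\omega\in\R^d$ and the function $h\in\Ac$ satisfy
\[
0<|\omega|\le\kappa,\qquad 0<\|h\|_\Ac\le\kappa,\qquad\av h=0.
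\]
\end{Assumption}

Here $\kappa>0$ depends only on $d$ and the discount function. Its value is fixed by finitely many smallness requirements in the proofs. Our control problem has the coefficients
\begin{equation}\label{eq:model}
b(x,a)=a\omega,\qquad\sigma=\sqrt2\,I,\qquad r(t,x,a)=\eta(t)\big(a-g(x)\big),\qquad g:=\Lambda'(h).
\end{equation}
A relaxed control is a progressively measurable process $(\pi_s)$ in $\Pc(U)$. With $m_s:=\int a\,\pi_s(da)$, the state solves $dX_s=m_s\omega\,ds+\sqrt2\,dW_s$. For $\lambda\in[0,1]$, define
\[
V^\pi_\lambda(t,x):=\E_x\int_0^\infty\Big[\eta(t+s)\big(m_s-g(X_s)\big)+\lambda\delta(t+s)\Hc(\pi_s)\Big]ds,\qquad J^\pi_\lambda:=V^\pi_\lambda(0,\cdot),
\]
where the entropy term is absent if $\lambda=0$.

Let $\Pi_\lambda$ be the set of Borel feedbacks $\pi:\R^d\to\Pc(U)$, subject to two conventions: $\Hc(\pi(\cdot))$ is bounded if $\lambda>0$, and $\pi$ is periodic if $\rho=0$. An SDE with bounded Borel drift and constant nondegenerate diffusion has a unique strong solution \cite{Veretennikov}, so each feedback defines a relaxed control. The control $\pi'\otimes_\eps\pi$ follows $\pi'$ before time $\eps$ and $\pi$ afterwards.

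\begin{Definition}\label{def:eq}
A feedback $\pi\in\Pi_\lambda$ is an equilibrium (if $\lambda=0$), or a regularized equilibrium (if $\lambda>0$), when
\begin{equation}\label{eq:def}
\limsup_{\eps\to0+}\frac{J_\lambda^{\pi'\otimes_\eps\pi}(x)-J_\lambda^\pi(x)}{\eps}\le0
\end{equation}
for every $x\in\R^d$ and every relaxed control $\pi'$.
\end{Definition}

\begin{Remark}
The data \eqref{eq:model} satisfy Assumptions 2.1, 2.2, 3.1 and conditions (3.2)--(3.3) of \cite{WYZZ}, and \eqref{eq:def} is the criterion used there. The regularized equilibria of \cite[Theorem 3.1(iii)]{WYZZ} are Gibbs feedbacks with a bounded exponent. If $\rho>0$, they all belong to $\Pi_\lambda$.
\end{Remark}

\begin{Remark}\label{rem:invest}
The reward comes from an investment problem discounted by $\delta$. Let $I=a-g(X)$ be the net investment in a stock $Y$ with $dY=(I-Y)dt$. Let the flow payoff be $Y-p_0I$, where the price $p_0=\int_0^\infty e^{-s}\delta(s)ds$ is the present value of one unit of stock. By Fubini's theorem,
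\[
\int_0^\infty\delta(t)(Y_t-p_0I_t)dt=p_0Y_0+\int_0^\infty\eta(t)I_t\,dt.
\]
Each self is indifferent to investing today and would like her successors to invest. For $\delta(t)=\frac12(e^{-t}+e^{-2t})$ one gets $\eta(t)=\frac1{24}(e^{-t}-e^{-2t})$, as in \eqref{eq:intro}.
\end{Remark}

\section{Existence and Uniqueness under Entropy Regularization}\label{sec:reg}

In our model the EEHJB system of \cite{WYZZ} reads
\begin{equation}\label{eq:EEHJB}
\partial_tV+\Delta V+\Lambda'(\zeta)\dw V+\eta(t)\big(\Lambda'(\zeta)-g\big)+\lambda\delta(t)H(\zeta)=0,\qquad\lambda\zeta=\dw V(0,\cdot).
\end{equation}

\begin{Theorem}\label{thm:unique}
Let Assumptions \ref{ass:delta} and \ref{ass:data} hold, and let $\lambda\in(0,1]$.
\begin{itemize}
\item[(i)] There is $\zeta_\lambda\in\Ac$ with $\|\zeta_\lambda\|_\Ac\le1$ such that $\pi_\lambda:=\Gamma(\zeta_\lambda)$ is a regularized equilibrium. Its value $V_\lambda:=V^{\pi_\lambda}_\lambda$ is a classical solution of \eqref{eq:EEHJB}.
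\item[(ii)] Every regularized equilibrium in $\Pi_\lambda$ equals $\pi_\lambda$ almost everywhere.
\end{itemize}
\end{Theorem}

\subsection{Proof of Theorem \ref{thm:unique}}

We first evaluate an arbitrary feedback and characterize equilibria. Part (i) then follows from a contraction argument, and Part (ii) from an energy estimate.

Several norms are needed. For $R\ge1$, let $\chi_R$ be the probability density proportional to $e^{-|x|/R}$. For $f\ge0$, put
\[
[f]_R:=\sup_{y\in\R^d}\int_{\R^d}\chi_R(x-y)f(x)dx.
\]
We work in a Banach algebra $\Bc$ with a second norm $\|\cdot\|$, in either of two settings:
\begin{itemize}
\item[(A)] $\Bc=L^\infty(\R^d)$, restricted to periodic functions if $\rho=0$, and $\|f\|$ is $\|f\|_\infty$ or $[f^2]_R^{1/2}$;
\item[(B)] $\Bc=\Ac$, and $\|f\|=\|f\|_{p,\nu}$ with $p\in\{1,2\}$ and $|\nu|\le4$.
\end{itemize}
Both settings allow $\|\cdot\|=\|\cdot\|_\Bc$. For every finite signed measure $\mu$,
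\begin{equation}\label{eq:module}
\|f\|\le\|f\|_\Bc,\qquad\|uf\|\le\|u\|_\Bc\|f\|,\qquad\|\mu*f\|\le|\mu|(\R^d)\,\|f\|.
\end{equation}
The last bound follows from translation invariance and Minkowski's inequality. In (B), the middle one follows from $(1+|k|)^\nu\le(1+|k-l|)^4(1+|l|)^\nu$ and Young's inequality. The constant $A_0$ never depends on the choice of norm, and in particular not on $R$.

Set $N(z):=3\Lambda'(z)-z$. Each $\Phi\in\{N,\Lambda,H\}$ has a Taylor series $\sum c_nz^n$ at zero with $c_1=0$. Fix $\kappa_0\in(0,1)$ such that $\sum n|c_n|\kappa_0^{n-1}\le\frac1{20}$ for all three. Let
\[
\Mc:=\{u\in\Ac:\|u\|_\Ac\le\kappa_0\},
\]
and require $\kappa\le\kappa_0/2$. Factoring $u^n-v^n$ gives, for $u,v\in\Mc$ and every norm in (B),
\begin{equation}\label{eq:comp}
\|\Phi(u)-\Phi(v)\|\le\tfrac1{20}\|u-v\|,\qquad\tfrac14\|u-v\|\le\|\Lambda'(u)-\Lambda'(v)\|\le\tfrac12\|u-v\|.
\end{equation}
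Hence $\|\Lambda'(u)\|_\Ac\le\frac12$ and $\|\Lambda(u)\|_\Ac,\|H(u)\|_\Ac\le1$. In particular, $\|g\|_\infty\le\|g\|_\Ac\le\frac12$.

Finally, let
\[
G_\eta:=\int_0^\infty\eta(s)P_s\,ds,\qquad G_\delta:=\int_0^\infty\delta(s)P_s\,ds.
\]
The kernel of $\dw P_s$ is odd and has $L^1$ norm at most $|\omega|s^{-1/2}$. Therefore $\dw G_\eta$ and $\dw G_\delta$ are convolutions with odd kernels $K_\eta$ and $K_\delta$, and
\begin{equation}\label{eq:kernels}
\|K_\eta\|_{L^1}+\|K_\delta\|_{L^1}\le A_0|\omega|.
\end{equation}

The first lemma shows that the drift acts on the value through the current Hamiltonian and a small correction $Z$ to the mean action.

\begin{Lemma}\label{lm:eval}
In either setting, let $m,w\in\Bc$ with $\|m\|_\Bc\le1$. Let $dX=m(X)\omega\,ds+\sqrt2\,dW$ and
\[
V(t,x):=\E_x\int_0^\infty\big[\eta(t+s)(m-g)(X_s)+\delta(t+s)w(X_s)\big]ds,\qquad J:=V(0,\cdot).
\]
\begin{itemize}
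\item[(i)] $V$ and $D_xV$ are bounded and continuous, $\partial_tV$ and $\Delta V$ are bounded, and
\begin{equation}\label{eq:linear}
\partial_tV+\Delta V+m\,\dw V+\eta(t)(m-g)+\delta(t)w=0\quad\text{a.e.}
\end{equation}
The map $t\mapsto\dw V(t,\cdot)$ is Lipschitz in $L^\infty$. Moreover, $V\in C^1([0,\infty);\Bc)$ and $\|V(t)\|+\|\partial_tV(t)\|\le A_0(\|m-g\|+\|w\|)$ for all $t$.
\item[(ii)] There is $Z=Z(m,w)\in\Bc$ such that, for every constant $c_0\in\R$,
\begin{gather}
J=G_\eta(m-g+Z)+G_\delta(m\,\dw J+w),\label{eq:rep}\\
\|\dw J\|+\|Z\|\le A_0|\omega|\big(\|m-g\|+\|w-c_0\|\big).\label{eq:size}
\end{gather}
For two such pairs $(m_i,w_i)$ with $\|w_i\|_\Bc\le1$,
\begin{equation}\label{eq:lip}
\|\dw J_1-\dw J_2\|+\|Z_1-Z_2\|\le A_0|\omega|\big(\|m_1-m_2\|+\|w_1-w_2\|\big).
\end{equation}
\item[(iii)] The Fourier symbol of $G_\eta$ satisfies $\hat G_\eta(k)\asymp(1+|k|)^{-4}$ on $\R^d$.
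\end{itemize}
\end{Lemma}

\begin{proof}
{\bf Step 1.} We construct $\dw V$. For a $C^2$ map $f:[0,\infty)\to\Bc$, set
\[
\tn f:=\sum_{j=0}^2\Big(\sup_{t\ge0}e^{\rho t}\|f^{(j)}(t)\|+\int_0^\infty e^{\rho t}\|f^{(j)}(t)\|dt\Big).
\]
Write $\tn f_\Bc$ when the underlying norm is $\|\cdot\|_\Bc$, and let $\Xc$ be the Banach space on which it is finite. Define
\[
(\Kc f)(t):=\int_0^\infty\dw P_sf(t+s)\,ds.
\]
By \eqref{eq:module}, the operator norm of $\dw P_s$ is at most $|\omega|s^{-1/2}$. On periodic functions and for $s\ge1$, periodizing the kernel gives the further bound $|\omega|\sum_k|k|e^{-s|k|^2}\le A_0|\omega|e^{-s}$. Hence $\int_0^\infty e^{-\rho s}\|\dw P_s\|ds\le A_0|\omega|$, whether $\rho>0$ or $\rho=0$. Since $\Kc$ commutes with time derivatives,
\[
\tn{\Kc f}\le A_0|\omega|\,\tn f.
\]
For small $\kappa$ there is thus a unique $q\in\Xc$ with
\begin{equation}\label{eq:q}
q=\Kc f,\qquad f:=mq+\eta\,(m-g)+\delta\,w.
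\end{equation}
Since $\dw P_s$ annihilates constants,
\begin{equation}\label{eq:qsize}
\tn q\le A_0|\omega|\big(\|m-g\|+\|w-c_0\|\big).
\end{equation}
For two pairs as in \eqref{eq:lip}, we have $\tn{q_2}_\Bc\le A_0|\omega|$. Subtract the two equations \eqref{eq:q} and write $m_1q_1-m_2q_2=m_1(q_1-q_2)+(m_1-m_2)q_2$. This gives
\begin{equation}\label{eq:qlip}
\tn{q_1-q_2}\le A_0|\omega|\big(\|m_1-m_2\|+\|w_1-w_2\|\big).
\end{equation}

{\bf Step 2.} We prove (i). Let $u(t):=\int_0^\infty P_sf(t+s)ds$. Since $\|f(t)\|_\infty$ is bounded and integrable, $u$ and $D_xu$ are bounded and continuous, and $u(t)\to0$ uniformly as $t\to\infty$. Also $\dw u=q$ and $\|u(t)\|+\|u'(t)\|\le\tn f$. In distributions, $\partial_tu+\Delta u+f=0$. Thus $\Delta u$ is bounded, and $u\in W^{1,2}_{p,\mathrm{loc}}$ for every finite $p$.

It\^o's formula holds for such functions along It\^o processes with bounded drift and constant nondegenerate diffusion \cite[Section 2.10, Theorem 1]{Krylov}. The bounds above allow us to remove the localization. Applying the formula to $u(t+s,X_s)$ and letting $s\to\infty$ gives $u=V$. This proves (i).

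{\bf Step 3.} We prove (ii) and (iii). If $v\in\Xc$ and $v(0)=0$, two integrations by parts using $\partial_sP_s=\Delta P_s$ give, in distributions,
\begin{equation}\label{eq:parts}
(1-\Delta)^2\int_0^\infty P_sv(s)ds=v'(0)+\int_0^\infty P_s(v+2v'+v'')(s)ds=:Lv.
\end{equation}
Clearly $\|Lv\|\le A_0\tn v$. Since $\eta(0)=0$, the same computation shows that $(1-\Delta)^2G_\eta$ is convolution with a measure $M$, which is the sum of an atom of mass $\eta'(0)>0$ at the origin and an $L^1$ function. By \eqref{eq:eta},
\[
\hat M(k)=(1+|k|^2)^2\int_0^\infty\eta(s)e^{-s|k|^2}ds>0,\qquad k\in\R^d.
\]
This function is continuous and tends to $\eta'(0)$ at infinity, which proves (iii).

Wiener's lemma states that the sum of a nonzero atom at the origin and an $L^1$ function has a convolution inverse of the same form if its Fourier transform has no zero (see \cite[Chapter 11]{Rudin}). So $M^{-1}$ is a finite measure. Put
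\[
y(t):=q(t)-\delta(t)q(0),\qquad Z:=M^{-1}*L(my).
\]
Since $y(0)=0$ and $1-\Delta$ is injective on tempered distributions, \eqref{eq:parts} yields $G_\eta Z=\int_0^\infty P_s(my(s))ds$. Now
\[
f=\eta\,(m-g)+my+\delta\,(mq(0)+w),\qquad q(0)=\dw J.
\]
Substituting into $J=\int_0^\infty P_sf(s)ds$ gives \eqref{eq:rep}. Finally, $\tn y\le A_0\tn q$, so \eqref{eq:size} follows from \eqref{eq:qsize}. Estimate \eqref{eq:lip} follows from \eqref{eq:qlip}, the bound $\tn{y_2}_\Bc\le A_0|\omega|$, and $m_1y_1-m_2y_2=m_1(y_1-y_2)+(m_1-m_2)y_2$.
\end{proof}

\begin{Lemma}\label{lm:char}
Let $\pi\in\Pi_\lambda$ have mean action $m$, and put $w:=\lambda\Hc(\pi)$ and $J:=J^\pi_\lambda$.
\begin{itemize}
\item[(i)] If $\lambda=0$, then $\pi$ is an equilibrium if and only if $m\,\dw J=|\dw J|$ a.e.
\item[(ii)] If $\lambda>0$, then $\pi$ is a regularized equilibrium if and only if $\pi=\Gamma(\zeta)$ a.e., where $\zeta:=\dw J/\lambda$. In that case $m\,\dw J+w=\lambda\Lambda(\zeta)$ a.e.
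\end{itemize}
\end{Lemma}

\begin{proof}
Put $Q(x,\varpi):=\dw J(x)\int a\,\varpi(da)+\lambda\Hc(\varpi)$. Both conditions say that $\pi(x)$ maximizes $Q(x,\cdot)$ for a.e.\ $x$. Let $\pi'$ be a relaxed control with mean $m'_s$ and state $X$. It\^o's formula and \eqref{eq:linear} give
\begin{align*}
J_\lambda^{\pi'\otimes_\eps\pi}(x)-J(x)=\E_x\int_0^\eps\Big[&\big(m_s'-m(X_s)\big)\big(\dw V_\lambda^\pi(s,X_s)+\eta(s)\big)\\
&+\delta(s)\big(\lambda\Hc(\pi'_s)-w(X_s)\big)\Big]ds.
\end{align*}
By Lemma \ref{lm:eval}(i), $\dw V^\pi_\lambda(s,\cdot)+\eta(s)=\delta(s)\dw J+O(s)$ uniformly. Hence
\begin{equation}\label{eq:gain}
J_\lambda^{\pi'\otimes_\eps\pi}(x)-J(x)=\E_x\int_0^\eps\delta(s)\big[Q(X_s,\pi_s')-Q(X_s,\pi(X_s))\big]ds+O(\eps^2).
\end{equation}
By Girsanov's theorem, $X_s$ has a density for $s>0$. Maximality a.e.\ therefore implies \eqref{eq:def}.

Conversely, take $\pi'\equiv\varpi$, with finite entropy if $\lambda>0$. Then $X$ is a Brownian motion with constant drift. At every Lebesgue point $x$ of the bounded function $Q(\cdot,\pi(\cdot))$, the quotient in \eqref{eq:def} tends to $Q(x,\varpi)-Q(x,\pi(x))$. So \eqref{eq:def} implies maximality at all such points.
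\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:unique} Part (i)]
We work in setting (B). For $\zeta\in\Mc$, put
\[
m:=\Lambda'(\zeta),\qquad w:=\lambda H(\zeta),\qquad\Rc(\zeta):=N(\zeta)-N(h)+3Z(m,w).
\]
Then
\begin{equation}\label{eq:F}
3(m-g+Z)=\zeta-h+\Rc(\zeta).
\end{equation}
The operator $S:=(3\lambda)^{-1}\dw G_\eta$ has the purely imaginary symbol $is_k$, where
\begin{equation}\label{eq:sk}
s_k:=\frac{(\omega\cdot k)\,\hat G_\eta(k)}{3\lambda}.
\end{equation}
Let $T:=(1-S)^{-1}$. The symbols of $T$ and $1-T$ have modulus at most one. Both operators therefore have norm at most one in (B), \emph{for every} $\lambda$, and they preserve real functions. Define
\begin{equation}\label{eq:Phi}
\Phi_\lambda(\zeta):=(1-T)\big(h-\Rc(\zeta)\big)+T\dw G_\delta\Lambda(\zeta).
\end{equation}
By \eqref{eq:comp}, \eqref{eq:kernels} and \eqref{eq:lip}, both $\Rc$ and $\Phi_\lambda$ have Lipschitz constant at most $\frac1{20}+A_0|\omega|$. For small $\kappa$, we conclude that
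\begin{equation}\label{eq:contraction}
\Rc\text{ and }\Phi_\lambda\text{ are $\tfrac1{10}$-Lipschitz on $\Mc$ in every norm of (B)}.
\end{equation}
By \eqref{eq:size} with $m=g$,
\begin{equation}\label{eq:Rh}
\|\Rc(h)\|_\Ac\le A_0|\omega|\lambda.
\end{equation}
Thus $\|\Phi_\lambda(h)\|_\Ac\le\kappa_0/2+A_0|\omega|$. Since $\|\zeta-h\|_\Ac\le\frac32\kappa_0$ on $\Mc$, the map $\Phi_\lambda$ sends $\Mc$ into itself for small $\kappa$. Let $\zeta=\zeta_\lambda$ be its fixed point.

Apply $1-S$ to $\zeta=\Phi_\lambda(\zeta)$. Using $(1-S)(1-T)=-S$, identity \eqref{eq:F} and $\lambda\Lambda(\zeta)=m\lambda\zeta+w$, we obtain
\[
\lambda\zeta=\dw G_\eta(m-g+Z)+\dw G_\delta(m\lambda\zeta+w).
\]
Comparison with \eqref{eq:rep} gives $\dw J-\lambda\zeta=K_\delta*\big(m(\dw J-\lambda\zeta)\big)$. Since $\|K_\delta\|_{L^1}<1$, we have $\dw J=\lambda\zeta$. By Lemma \ref{lm:char}, $\Gamma(\zeta)$ is a regularized equilibrium. By Lemma \ref{lm:eval}(i), its value lies in $C^1([0,\infty);\Ac)$ and solves \eqref{eq:EEHJB} classically.
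\end{proof}

Another regularized equilibrium need not be periodic, and its exponent is a priori only of size $O(1/\lambda)$. The contraction argument says nothing about it. We use instead the following localized form of skew-symmetry.

\begin{Lemma}\label{lm:skew}
For every bounded $F$ and every translate $\chi$ of $\chi_R$,
\[
\Big|\int\chi\,F\,\dw G_\eta F\,dx\Big|\le\epsilon_R\,[F^2]_R,\qquad\epsilon_R:=\int|K_\eta(z)|\min\Big(1,\frac{|z|}R\Big)dz.
\]
Moreover, $\epsilon_R\to0$ as $R\to\infty$.
\end{Lemma}

\begin{proof}
Since $K_\eta$ is odd, the integral equals
\[
\frac12\iint\big(\chi(x)-\chi(x-z)\big)K_\eta(z)F(x)F(x-z)\,dx\,dz.
\]
Use $|\chi(x)-\chi(x-z)|\le\min(1,|z|/R)(\chi(x)+\chi(x-z))$ and $2|F(x)F(x-z)|\le F(x)^2+F(x-z)^2$. Each of the four resulting integrals in $x$ is at most $[F^2]_R$. The last claim follows by dominated convergence.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:unique} Part (ii)]
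We work in setting (A). Give the index $1$ to $\pi_\lambda$ and the index $2$ to any regularized equilibrium. By Lemma \ref{lm:char}, $m_i=\Lambda'(\zeta_i)$ and $w_i=\lambda H(\zeta_i)$, where $\zeta_i=\dw J_i/\lambda$ is bounded. By \eqref{eq:size},
\[
\|w_i\|_\infty\le\ln2+\|\dw J_i\|_\infty\le\ln2+A_0|\omega|(2+\|w_i\|_\infty).
\]
So $\|w_i\|_\infty\le1$ for small $\kappa$, and \eqref{eq:lip} applies.

Put $\xi:=\zeta_2-\zeta_1$, $\bar m:=m_2-m_1$ and $\bar Z:=Z_2-Z_1$, and let
\[
F:=\bar m+\bar Z,\qquad v:=K_\delta*\big(\Lambda(\zeta_2)-\Lambda(\zeta_1)\big).
\]
By \eqref{eq:rep}, $\xi=\lambda^{-1}\dw G_\eta F+v$. Multiplying by $F$ gives
\begin{equation}\label{eq:energy}
\bar m\,\xi=\lambda^{-1}F\,\dw G_\eta F+Fv-\bar Z\xi.
\end{equation}

Consider the even convex function $\psi(z):=z^2/(1+|z|)$, and set $D:=[\psi(\xi)]_R<\infty$. We have $\frac12\min(|z|,z^2)\le\psi(z)\le\min(|z|,z^2)$. Treating $|z|\le1$ and $|z|>1$ separately gives
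\begin{equation}\label{eq:young}
|az|\le a^2+2B\,\psi(z)\qquad\text{whenever }B\ge\max(1,|a|).
\end{equation}
Since $|\zeta_1|\le1$ and $\Lambda'$ is increasing,
\begin{equation}\label{eq:mono}
\bar m\,\xi\ge c_*\psi(\xi),\qquad c_*:=\min_{[-2,2]}\Lambda''>0.
\end{equation}

Both $|\bar m|$ and $|w_2-w_1|$ are at most $\min(2,|\xi|)$, so their squares are at most $4\psi(\xi)$. Applying \eqref{eq:lip} in both norms of (A), we get
\[
\|\bar Z\|_\infty\le A_0|\omega|,\qquad[\bar Z^2]_R\le A_0|\omega|^2D,\qquad\|F\|_\infty\le A_0,\qquad[F^2]_R\le A_0D.
\]
Also $|v|\le|K_\delta|*|\xi|$, so Jensen's inequality gives $[\psi(v/\|K_\delta\|_{L^1})]_R\le D$. Use \eqref{eq:young} with $(a,z)=(\bar Z/|\omega|,\xi)$ and with $(a,z)=(F,v/\|K_\delta\|_{L^1})$. This yields
\[
[\,|\bar Z\xi|\,]_R+[\,|Fv|\,]_R\le A_0|\omega|D.
\]
Now integrate \eqref{eq:energy} against a translate of $\chi_R$, and take the supremum over translates. By \eqref{eq:mono} and Lemma \ref{lm:skew},
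\[
c_*D\le A_0\big(\lambda^{-1}\epsilon_R+|\omega|\big)D.
\]
We require $A_0\kappa\le c_*/3$, a condition that does not involve $\lambda$. For the given $\lambda$, choose $R$ so large that $A_0\epsilon_R/\lambda\le c_*/3$. Then $D=0$, and hence $\zeta_2=\zeta_1$.
\end{proof}

\section{Rates of Convergence as Entropy Regularization Vanishes}\label{sec:rate}

The feedback $\pi_0:=\Gamma(h)$ has mean action $g$, so $V_0^{\pi_0}\equiv0$. It is an equilibrium by Lemma \ref{lm:char}, and its value is a classical solution of the EHJB system. There are other equilibria, such as the feedbacks whose mean action is $g$ plus a constant. We therefore compare $J_\lambda:=V_\lambda(0,\cdot)$ with all of them:
\[
\Ec(\lambda):=\inf\big\{\|J_\lambda-J_0^\pi\|_{L^\infty(\R^d)}:\ \pi\in\Pi_0\text{ is an equilibrium}\big\}.
\]
Let $m_\lambda:=\Lambda'(\zeta_\lambda)$ be the mean action of $\pi_\lambda$, and put
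\[
E_k(\lambda):=\frac{\lambda|\hat h_k|}{\lambda|k|^4+|\omega\cdot k|},\qquad k\in\Z^d\setminus\{0\}.
\]

\begin{Theorem}[Order of the error]\label{thm:order}
Let Assumptions \ref{ass:delta} and \ref{ass:data} hold, and let $\omega$ be nonresonant.
\begin{itemize}
\item[(i)] As $\lambda\to0$, the density of $\pi_\lambda$ converges uniformly to that of $\pi_0$. The functions $V_\lambda$, $\partial_tV_\lambda$, $D_xV_\lambda$ and $D^2_xV_\lambda$ converge uniformly to zero.
\item[(ii)] For all sufficiently small $\lambda$,
\begin{gather}
\|J_\lambda\|_2\asymp\|J_\lambda-\av{J_\lambda}\|_2\asymp\Big(\sum_kE_k(\lambda)^2\Big)^{1/2},\label{eq:value}\\
\|m_\lambda-g\|_2\asymp\Big(\sum_k|k|^8E_k(\lambda)^2\Big)^{1/2},\label{eq:policy}\\
c\Big(\sum_kE_k(\lambda)^2\Big)^{1/2}\le\Ec(\lambda)\le\|J_\lambda\|_\infty\le C\sum_kE_k(\lambda).\label{eq:dist}
\end{gather}
\end{itemize}
\end{Theorem}

The norms in \eqref{eq:value} involve one period only. They therefore also bound from below the error in the local convergence of \cite[Lemma 4.1]{WYZZ}.

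Let $\Omega$ be the set of nonresonant $\omega$ with $|\omega|<\kappa$. In the next theorem the reward is fixed and only $\omega$ varies.

\begin{Theorem}[Trigonometric polynomial data]\label{thm:trig}
Let Assumption \ref{ass:delta} hold and let $g(x)=\beta\sum_{j=1}^d\cos x_j$. There is $\beta_0>0$ such that $h:=(\Lambda')^{-1}(g)$ satisfies Assumption \ref{ass:data} for all $\beta\in(0,\beta_0)$. For all but countably many such $\beta$, and for every function $\varphi:(0,1]\to(0,\infty)$ with $\varphi(0+)=0$, the following hold as $\lambda\to0$.
\begin{itemize}
\item[(i)] For almost every $\omega\in\Omega$, $\Ec(\lambda)\asymp\lambda$.
\item[(ii)] If $d\ge2$, then $\limsup\Ec(\lambda)/\varphi(\lambda)=\infty$ for a residual set of $\omega\in\Omega$.
\item[(iii)] If $d\ge3$, then $\lim\Ec(\lambda)/\varphi(\lambda)=\infty$ for a dense set of $\omega\in\Omega$.
\item[(iv)] If $d=2$, then $\liminf\Ec(\lambda)/(\lambda\ln(1/\lambda))<\infty$ for every $\omega\in\Omega$.
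\item[(v)] If $d=2$, then for every $\gamma\in[0,1]$ there is $\omega\in\Omega$ with $\liminf\ln\Ec(\lambda)/\ln\lambda=\gamma$.
\end{itemize}
\end{Theorem}

\begin{Theorem}[Finite smoothness]\label{thm:finite}
Let Assumption \ref{ass:delta} hold, let $\nu\ge4$ be an integer, and let $d>\nu+1$. Put $\gamma:=(\nu+4)/(d+3)$.
\begin{itemize}
\item[(i)] For every $\omega\in\Omega$ there is $h\in\Ac^\nu$ satisfying Assumption \ref{ass:data} such that $\Ec(\lambda)\ge c\lambda^\gamma/\ln^2(1/\lambda)$ for all small $\lambda$.
\item[(ii)] For almost every $\omega\in\Omega$, every $h\in\Ac^\nu$ satisfying Assumption \ref{ass:data}, and every $\gamma'\in(0,\gamma)$, we have $\Ec(\lambda)=O(\lambda^{\gamma'})$.
\end{itemize}
\end{Theorem}

\subsection{Proof of Theorem \ref{thm:order}}

We begin by showing that no equilibrium value can follow the oscillations of a periodic function.

\begin{Lemma}\label{lm:rigid}
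Let $\omega$ be nonresonant, and let $\pi\in\Pi_0$ be an equilibrium. Then every continuous periodic $u$ satisfies $\|u-J^\pi_0\|_\infty\ge\|u-\av u\|_2$.
\end{Lemma}

\begin{proof}
Let $m$ be the mean action of $\pi$. Put $J:=J_0^\pi$, $\phi:=\dw J$, $Z:=Z(m,0)$ and $F:=m-g+Z$. By Lemma \ref{lm:char} and \eqref{eq:rep}, we have $m\phi=|\phi|$ and $\phi=\dw G_\eta F+K_\delta*|\phi|$. Since $|g|\le\frac12$,
\[
\tfrac12|\phi|\le(m-g)\phi=F\,\dw G_\eta F+F\,(K_\delta*|\phi|)-Z\phi.
\]
By \eqref{eq:size}, $\|Z\|_\infty\le A_0|\omega|$ and $\|F\|_\infty\le A_0$. Lemma \ref{lm:skew} and \eqref{eq:kernels} give
\[
\tfrac12[\,|\phi|\,]_R\le A_0\epsilon_R+A_0|\omega|\,[\,|\phi|\,]_R.
\]
For small $\kappa$, it follows that $[\,|\phi|\,]_R\to0$ as $R\to\infty$.

Let $f$ be a real trigonometric polynomial with $\av f=0$. By nonresonance, $f=\dw f_1$ for another trigonometric polynomial $f_1$. Since $|\dw\chi_R|\le|\omega|\chi_R/R$,
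\[
\int\chi_RJf\,dx=-\int f_1\big(\chi_R\phi+J\dw\chi_R\big)dx\longrightarrow0.
\]
The integral of a continuous periodic function against $\chi_R$ tends to its mean. Therefore
\[
|\av{uf}|=\lim_{R\to\infty}\Big|\int\chi_R(u-J)f\,dx\Big|\le\|u-J\|_\infty\|f\|_2.
\]
Take the supremum over all such $f$ with $\|f\|_2\le1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:order}]
We keep the notation of \eqref{eq:F}--\eqref{eq:Phi}. Put $\xi:=\zeta_\lambda-h$ and $F:=\xi+\Rc(\zeta_\lambda)$.

{\bf Step 1.} We show that $\xi$ and $F$ are close to $-Th$. By \eqref{eq:sk} and Lemma \ref{lm:eval}(iii),
\begin{equation}\label{eq:Th}
|\widehat{Th}_k|=\frac{|\hat h_k|}{\sqrt{1+s_k^2}}\asymp|k|^4E_k(\lambda)\quad(k\ne0),\qquad\av{Th}=0.
\end{equation}
The symbol of $T\dw$ has modulus at most $3\lambda/\hat G_\eta(k)\le C\lambda(1+|k|)^4$. Since $\Lambda(h)\in\Ac$, this gives $\|T\dw G_\delta\Lambda(h)\|_{1,0}\le C\lambda$. Together with \eqref{eq:Rh}, we obtain
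\[
\|\Phi_\lambda(h)-h+Th\|_{1,0}\le C\lambda.
\]
Let $\|\cdot\|=\|\cdot\|_{p,\nu}$ with $p\in\{1,2\}$ and $\nu\in\{-4,0\}$. Since $\xi=\Phi_\lambda(\zeta_\lambda)-h$, \eqref{eq:contraction} and \eqref{eq:Rh} yield
\[
\|\xi+Th\|\le\tfrac1{10}\|\xi\|+C\lambda,\qquad\|\Rc(\zeta_\lambda)\|\le\tfrac1{10}\|\xi\|+C\lambda.
\]
Consequently,
\begin{equation}\label{eq:two}
\tfrac{10}{11}\|Th\|-C\lambda\le\|\xi\|\le\tfrac{10}9\|Th\|+C\lambda,\qquad\|F+Th\|\le\tfrac14\|Th\|+C\lambda.
\end{equation}

{\bf Step 2.} We prove (i). By nonresonance, $|s_k|\to\infty$ for each $k\neq0$ as $\lambda\to0$. Dominated convergence gives $\|Th\|_{1,0}\to0$, and so $\|\xi\|_{1,0}\to0$. This proves the convergence of the densities. By H\"older's inequality, $\|\xi\|_{1,2}^2\le\|\xi\|_{1,0}\|\xi\|_{1,4}\to0$. The claim about $V_\lambda$ now follows from \eqref{eq:comp} and Lemma \ref{lm:eval}(i), applied with the norm $\|\cdot\|_{1,2}$.

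{\bf Step 3.} We prove \eqref{eq:value} and \eqref{eq:dist}. By \eqref{eq:rep} and \eqref{eq:F},
\[
J_\lambda=\tfrac13G_\eta F+\lambda G_\delta\Lambda(\zeta_\lambda),
\]
and the last term is $O(\lambda)$ in $\Ac$. Write $\Sigma_p:=(\sum_kE_k(\lambda)^p)^{1/p}$. By Lemma \ref{lm:eval}(iii) and \eqref{eq:Th}, we have $\|G_\eta f\|_{p,0}\asymp\|f\|_{p,-4}$ and $\|Th\|_{p,-4}\asymp\Sigma_p$. Since $\av{Th}=0$, we also have $\|F-\av F\|\ge\|Th\|-\|F+Th\|$. Hence \eqref{eq:two} gives
\begin{equation}\label{eq:almost}
\|J_\lambda\|_{p,0}\le C\Sigma_p+C\lambda,\qquad\|J_\lambda-\av{J_\lambda}\|_2\ge c\Sigma_2-C\lambda.
\end{equation}
To remove the terms $C\lambda$, fix $l\neq0$ with $\hat h_l\ne0$. First, $\Sigma_p\ge E_l(\lambda)\ge c\lambda$. Second, $\dw J_\lambda=\lambda\zeta_\lambda$ and $\zeta_\lambda\to h$, so the $l$-th Fourier coefficient of $J_\lambda$ has modulus at least $c\lambda$ for small $\lambda$. Thus $\lambda\le C\|J_\lambda-\av{J_\lambda}\|_2$. These two bounds and \eqref{eq:almost} prove \eqref{eq:value}, and also $\|J_\lambda\|_\infty\le C\Sigma_1$. The rest of \eqref{eq:dist} follows from Lemma \ref{lm:rigid} and $J_0^{\pi_0}=0$.

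{\bf Step 4.} We prove \eqref{eq:policy}. By \eqref{eq:comp}, $\|m_\lambda-g\|_2\asymp\|\xi\|_2$. In view of \eqref{eq:Th}, \eqref{eq:two} and $\|Th\|_2\ge c\lambda$, it remains to check that $\|m_\lambda-g\|_2\ge c\lambda$. Estimate \eqref{eq:size} with $c_0=\lambda H(0)$ gives
\[
\lambda\|\zeta_\lambda\|_2\le A_0|\omega|\big(\|m_\lambda-g\|_2+\lambda\|\zeta_\lambda\|_2\big).
\]
The last term is absorbed for small $\kappa$. Since $\|\zeta_\lambda\|_2\to\|h\|_2>0$, the proof is complete.
\end{proof}

\begin{Remark}\label{rem:defect}
The entropy bonus itself is small: $\|J_\lambda-J_0^{\pi_\lambda}\|_\infty\le\lambda\int_0^\infty\delta$. So every lower bound of larger order than $\lambda$ also holds for the unregularized payoff of $\pi_\lambda$. Moreover, \eqref{eq:lip} and $\dw J_\lambda=\lambda\zeta_\lambda$ give $\|\dw J_0^{\pi_\lambda}\|_\infty\le A_0\lambda$. By \eqref{eq:gain}, no deviation from $\pi_\lambda$ in the original problem gains at a rate above $A_0\lambda$. In the terminology of \cite{DWZ}, $\pi_\lambda$ is a weak $O(\lambda)$-equilibrium, uniformly in $\omega$.
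\end{Remark}

\subsection{Proof of Theorem \ref{thm:trig}}

Call $k\in\Z^d$ \emph{odd} if $|k|_1:=\sum_j|k_j|$ is odd. Although $g$ has finitely many frequencies, inverting the Gibbs mean creates all the odd ones.

\begin{Lemma}\label{lm:coeff}
There is $\beta_0>0$ such that, for $\beta\in(0,\beta_0)$, the function $h=(\Lambda')^{-1}(\beta\sum_j\cos x_j)$ satisfies Assumption \ref{ass:data}, and $|\hat h_k|\le Ce^{-\alpha|k|}$ for some $\alpha>0$. For all but countably many such $\beta$, we have $\hat h_k\ne0$ for every odd $k$.
\end{Lemma}

\begin{proof}
The function $(\Lambda')^{-1}$ is odd, real analytic and unbounded on $(-1,1)$. Its Taylor series $\sum c_ny^n$ at zero thus contains only odd powers, and infinitely many of them. Let $g_1:=\sum_j\cos x_j$. Choose $\beta_0$ so small that $\beta_0d<1$ and $\sum|c_n|\beta_0^n\|g_1\|_\Ac^n\le\kappa$. Then $0<\|h\|_\Ac\le\kappa$, and
\[
\hat h_k=\sum_nc_n\beta^n2^{-n}W_n(k),
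\]
where $W_n(k)$ counts the nearest-neighbour walks of length $n$ from $0$ to $k$.

We have $W_n(k)>0$ exactly when $n\ge|k|_1$ and $n-|k|_1$ is even. Hence $\hat h_0=0$ and $|\hat h_k|\le\kappa(\beta/\beta_0)^{|k|}$. For odd $k$, the power series in $\beta$ has a nonzero coefficient, so it has at most countably many zeros in $(0,\beta_0)$. Take the union of these zero sets over $k$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:trig}]
Fix $\beta$ outside the countable set in Lemma \ref{lm:coeff}. For odd $k$, put $b_k:=|\hat h_k|/|k|^4>0$. By \eqref{eq:dist}, each $\omega\in\Omega$ admits $c>0$ such that, for all small $\lambda$,
\begin{equation}\label{eq:single}
\Ec(\lambda)\ge c\,b_k\qquad\text{whenever $k$ is odd and }|\omega\cdot k|\le\lambda.
\end{equation}
We also use the following observation.
\begin{itemize}
\item[$(*)$] Let $u,v\in\R^d$ be linearly independent and let $l\ne0$. There are arbitrarily long odd vectors $k$, not parallel to $l$, such that the hyperplane $k^\perp$ meets the segment $[u,v]$.
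\end{itemize}
Indeed, $\{k\in\R^d:k\cdot u>0>k\cdot v\}\setminus\R l$ is a nonempty open cone, so it contains arbitrarily large balls.

{\bf Part (i).} By the Borel--Cantelli lemma, almost every $\omega$ has the following property: for each $\tau>d-1$ there is $c>0$ with
\begin{equation}\label{eq:dioph}
|\omega\cdot k|\ge c|k|^{-\tau}\qquad\text{for all }k\in\Z^d\setminus\{0\}.
\end{equation}
For such $\omega$, $\sum_kE_k(\lambda)\le C\lambda\sum_k|k|^\tau|\hat h_k|\le C\lambda$. Any single odd $k$ gives $E_k(\lambda)\ge c\lambda$. Now apply \eqref{eq:dist}.

{\bf Part (ii).} For odd $k$, choose $\lambda_k\in(0,1/|k|)$ with $\varphi(\lambda_k)\le b_k/|k|$. For each $n$, the set
\[
\bigcup_{k\text{ odd},\ |k|\ge n}\{\omega:|\omega\cdot k|<\lambda_k\}
\]
is open, and it is dense by $(*)$. The nonresonant vectors form a dense $G_\delta$ set. So for a residual set of $\omega\in\Omega$, infinitely many odd $k$ satisfy $|\omega\cdot k|<\lambda_k$. For all sufficiently long such $k$, \eqref{eq:single} gives $\Ec(\lambda_k)\ge c|k|\varphi(\lambda_k)$.

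{\bf Part (iii).} Enumerate $\Z^d\setminus\{0\}$ as $l_1,l_2,\dots$, and let $B_1$ be any open ball in $\{|\omega|<\kappa\}$. We construct nested open balls $B_n$, odd vectors $k_n$ with $B_n\cap k_n^\perp\ne\emptyset$, and numbers $\lambda_n\downarrow0$. The vector $k_1$ exists by $(*)$. Set $\lambda_0:=1$.

Suppose that $B_n$, $k_n$ and $\lambda_{n-1}$ are given. Since $d\ge3$, the convex set $B_n\cap k_n^\perp$ contains two linearly independent vectors. By $(*)$, there are an odd $k_{n+1}$, not parallel to $l_n$, and a point
\[
u\in B_n\cap k_n^\perp\cap k_{n+1}^\perp.
\]
Having chosen $k_{n+1}$, take $\lambda_n\in(0,\lambda_{n-1}/2]$ such that $\varphi\le b_{k_{n+1}}/n$ on $(0,\lambda_n]$. Moving $u$ slightly within $k_{n+1}^\perp$ places it in the open set
\[
\{\omega\in B_n:\ |\omega\cdot k_n|<\lambda_n,\ \omega\cdot l_n\ne0\}.
\]
Let $B_{n+1}$ be a ball centered at the moved point, with closure in this set.

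The balls have a common point $\omega$. It is nonresonant and satisfies $|\omega\cdot k_n|<\lambda_n$ for all $n$. For large $n$ and $\lambda\in[\lambda_{n+1},\lambda_n]$, \eqref{eq:single} gives
\[
\Ec(\lambda)\ge c\,b_{k_{n+1}}\ge c\,n\,\varphi(\lambda).
\]
These intervals cover all small $\lambda$, which proves (iii).

{\bf Part (iv).} Let $d=2$. Then $\omega$ is a nonzero multiple of $(\theta,-1)$ with $\theta$ irrational, and $|\omega\cdot k|\asymp|q\theta-p|$ for $k=(q,p)$. Let $p_n/q_n$ be the convergents of $\theta$, and put $k_n:=(q_n,p_n)$. We use three standard facts \cite{KhinchinCF}:
\begin{itemize}
\item[(a)] $1/(2q_{n+1})<|q_n\theta-p_n|<1/q_{n+1}$ and $p_nq_{n+1}-p_{n+1}q_n=\pm1$;
\item[(b)] $|q\theta-p|\ge|q_{n-1}\theta-p_{n-1}|$ if $0<|q|<q_n$;
\item[(c)] if $q\neq0$ and $|q\theta-p|<1/(2|q|)$, then $(q,p)$ is an integer multiple of some $k_n$.
\end{itemize}
By (a) and (b), $|\omega\cdot k|\ge c/q_n$ for $0<|k|<q_n$. Splitting the sum in \eqref{eq:dist} at $|k|=q_n$ gives
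\[
\Ec(\lambda)\le C\lambda q_n+Ce^{-\alpha q_n/2}.
\]
Taking $\lambda=e^{-\alpha q_n/2}$ proves (iv).

{\bf Part (v).} The case $\gamma=1$ follows from (i). The case $\gamma=0$ follows from (ii) with $\varphi(\lambda)=1/\ln(e/\lambda)$, because $\Ec(\lambda)\to0$.

Let $0<\gamma<1$. We choose the partial quotients of $\theta=[0;a_1,a_2,\dots]$ recursively. Given $k_n$, put
\[
M_n:=\max_{j\ge1}j^{-\gamma}|\hat h_{jk_n}|\le Ce^{-\alpha q_n}.
\]
Take $a_{n+1}:=\lceil M_n^{-1/\gamma}/q_n\rceil$ if $M_n>0$, and $a_{n+1}:=1$ otherwise. Let $\omega\in\Omega$ be a multiple of $(\theta,-1)$. If $M_n>0$, then $q_{n+1}=a_{n+1}q_n+q_{n-1}\asymp M_n^{-1/\gamma}$. So (a) gives
\[
\max_{j\ge1}\frac{|\hat h_{jk_n}|}{|\omega\cdot jk_n|^\gamma}\asymp1,
\]
uniformly over these $n$. There are infinitely many of them, since the determinant identity in (a) forces one of $k_n,k_{n+1}$ to be odd. If $k\neq0$ is not a multiple of any $k_n$, then $|\omega\cdot k|\ge c/|k|$ by (c), while $\hat h_k$ is exponentially small. Altogether,
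\begin{equation}\label{eq:match}
|\hat h_k|\le C|\omega\cdot k|^\gamma\ \text{ for all }k,\qquad|\hat h_k|\ge c|\omega\cdot k|^\gamma\ \text{ for infinitely many }k.
\end{equation}

For $\gamma'\in(0,\gamma)$, the first bound gives
\[
E_k(\lambda)\le\lambda^{\gamma'}|\hat h_k|\,|\omega\cdot k|^{-\gamma'}\le C\lambda^{\gamma'}|\hat h_k|^{1-\gamma'/\gamma}.
\]
This is summable in $k$, so $\Ec(\lambda)=O(\lambda^{\gamma'})$. For $k$ as in the second bound of \eqref{eq:match}, take $\lambda:=|\omega\cdot k|$. Then $\lambda^\gamma\le Ce^{-\alpha|k|}$, so $\lambda\to0$ and $|k|\le C\ln(1/\lambda)$ as $|k|\to\infty$. Along this sequence, \eqref{eq:dist} gives
\[
\Ec(\lambda)\ge c\,|\hat h_k|/|k|^4\ge c\lambda^\gamma/\ln^4(1/\lambda).
\]
The two estimates prove (v).
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

\begin{proof}[\bf Proof of Theorem \ref{thm:finite}]
{\bf Part (i).} The numbers $\omega\cdot k$ with $k\in\{0,\dots,2^j\}^d$ lie in an interval of length $C2^j$. By the pigeonhole principle, for each $j\ge1$ there is $k_j\in\Z^d\setminus\{0\}$ with
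\[
|k_j|\le C2^j,\qquad|\omega\cdot k_j|\le C2^{-j(d-1)}.
\]
Let
\[
h(x):=c\sum_{j\ge1}j^{-2}2^{-j\nu}\cos(k_j\cdot x).
\]
For small $c$, this function belongs to $\Ac^\nu$ and satisfies Assumption \ref{ass:data}. All its coefficients are nonnegative, so repetitions among the $\pm k_j$ cause no cancellation. If $2^{-j(d+3)}\le\lambda<2^{-(j-1)(d+3)}$, then
\[
E_{k_j}(\lambda)=\frac{|\hat h_{k_j}|}{|k_j|^4+|\omega\cdot k_j|/\lambda}\ge c\,j^{-2}2^{-j(\nu+4)}.
\]
Now apply \eqref{eq:dist}.

{\bf Part (ii).} Let $\omega$ satisfy \eqref{eq:dioph}. Choose $\tau>d-1$ with $(4+\tau)\gamma'\le\nu+4$. Since $\lambda|k|^4+|\omega\cdot k|\ge(\lambda|k|^4)^{1-\gamma'}|\omega\cdot k|^{\gamma'}$,
\[
\sum_kE_k(\lambda)\le C\lambda^{\gamma'}\sum_k|\hat h_k|\,|k|^{(4+\tau)\gamma'-4}\le C\lambda^{\gamma'}\|h\|_{1,\nu}.
\]
The claim follows from \eqref{eq:dist}.
\end{proof}

\begin{Remark}
Our examples have a special structure: the limiting equilibrium randomizes at every state, and the direction of control is constant. We make no claim about generic coefficients. A product reward $\delta(t)f(x,a)$ appears only after adding the stock variable of Remark \ref{rem:invest}. The examples show that a rate in the framework of \cite{WYZZ} cannot follow from analyticity, uniform ellipticity, uniqueness of the regularized equilibrium and a classical limit, even taken together.
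\end{Remark}

\begin{thebibliography}{99}

\bibitem{Aleksanyan} H. Aleksanyan. Slow convergence in periodic homogenization problems for divergence type elliptic operators. arXiv:1509.04104, 2015.

\bibitem{BHWZ} E. Bayraktar, Y.-J. Huang, Z. Wang and Z. Zhou. Relaxed equilibria for time-inconsistent Markov decision processes. \emph{Math. Oper. Res.}, 50:2666--2687, 2025.

\bibitem{BWYZ} E. Bayraktar, Z. Wang, X. Yu and K. Zhang. Equilibrium for time-inconsistent mean field games: A systematic analysis by entropy regularization. arXiv:2605.14363, 2026.

\bibitem{Bjork} T. Bj\"ork, M. Khapko and A. Murgoci. On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.}, 21:331--360, 2017.

\bibitem{CW} F. Cao and Z. Wang. Time-inconsistent MDPs with entropy regularization: Equilibrium existence and policy iteration. arXiv:2608.20811, 2026.

\bibitem{Desmettre} S. Desmettre. Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions. arXiv:2610.18376, 2026.

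\bibitem{DWZ} J. Dong, Z. Wang and Z. Zhou. Weak $\tilde\varepsilon$-equilibria for time-inconsistent control in continuous-time. arXiv:2612.36342, 2026.

\bibitem{HN} Y.-J. Huang and A. Nguyen-Huu. Time-consistent stopping under decreasing impatience. \emph{Finance Stoch.}, 22:69--95, 2018.

\bibitem{HYZ} Y.-J. Huang, X. Yu and K. Zhang. Policy iteration achieves regularized equilibrium under time inconsistency. arXiv:2603.06145, 2026.

\bibitem{KhinchinCF} A. Ya. Khinchin. \emph{Continued Fractions}. University of Chicago Press, 1964.

\bibitem{Khintchine} A. Khintchine. \"Uber eine Klasse linearer diophantischer Approximationen. \emph{Rend. Circ. Mat. Palermo}, 50:170--195, 1926.

\bibitem{KLM} S. Klein, X.-C. Liu and A. Melo. Uniform convergence rate for Birkhoff means of certain uniquely ergodic toral maps. arXiv:1906.07256, 2019.

\bibitem{Krylov} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

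\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{Prange} C. Prange. Asymptotic analysis of boundary layer correctors in periodic homogenization. arXiv:1205.1472, 2012.

\bibitem{Rudin} W. Rudin. \emph{Functional Analysis}. McGraw-Hill, second edition, 1991.

\bibitem{Strotz} R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.}, 23:165--180, 1955.

\bibitem{TZZ} W. Tang, Y. P. Zhang and X. Y. Zhou. Exploratory HJB equations and their convergence. \emph{SIAM J. Control Optim.}, 60:3191--3216, 2022.

\bibitem{Veretennikov} A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.}, 39:387--403, 1981.

\bibitem{WZZ} H. Wang, T. Zariphopoulou and X. Y. Zhou. Reinforcement learning in continuous time and space: A stochastic control approach. \emph{J. Mach. Learn. Res.}, 21(198):1--34, 2020.

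\bibitem{WYZZ} Z. Wang, X. Yu, J. Zhang and Z. Zhou. Equilibrium under time-inconsistency: A new existence theory by vanishing entropy regularization. arXiv:2603.10321, 2026.

\bibitem{Wu} C.-H. Wu. Feedback cycles in exploratory equilibria. arXiv:2607.18128, 2026.

\bibitem{Yong} J. Yong. Time-inconsistent optimal control problems and the equilibrium HJB equation. \emph{Math. Control Relat. Fields}, 2:271--329, 2012.

\end{thebibliography}

\end{document}
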